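# The Sample Complexity of Monte-Carlo Planning with a Lossless Task Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical tree search methods such as H-UCT aim to replace one deep search by several shallow ones. We ask how much any planner can gain from a hierarchy that is *lossless*: solving each subtask for its own reward is also optimal for all enclosing tasks, and action gaps are at least $\Delta$. We consider finite-horizon MDPs with a generative model, returns in $[0,1]$ and no bound on the number of states. Every decision, including a subtask call, may have a random outcome. For every hierarchy with a fixed number $n$ of decisions and every $\Delta\le 1/(64n^2)$, we determine the minimax sample complexity up to logarithmic factors. It is given by a recursion that either branches or commits at each decision, and the lower bound applies to all planners, hierarchical or not. The search costs of the levels multiply rather than add, and fractional powers of $1/\Delta$ appear already with two levels. With two actions and $\Delta=n^{-3}$, the best regular hierarchy has sample complexity $n^{\Theta(\log n/\log\log n)}$.

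## Introduction

The cost of Monte-Carlo planning grows exponentially with the horizon. Vien and Toussaint (2015) addressed this by placing a tree search at every node of a MAXQ hierarchy (Dietterich 2000). They analyse their method, H-UCT, on a root task of depth $H$ and branching $K$ whose actions are subtasks of depth $T$ and branching $K_0$. Their Theorem 1 bounds the bias at the root after $m$ simulations by

$$O\Big(\big[KHc^2\ln m+K^H+H(TK_0\ln m+K_0^T)\big]/m\Big),\tag{1}$$

where $c$ is the exploration constant. Here the search costs $K^H$ and $K_0^T$ are added, whereas the flat tree has $(KK_0^T)^H$ action sequences.

How large a saving is really available? One could make planning hard by letting subtasks work against their parents, but that would only show that the hierarchy was badly chosen. We therefore assume that the hierarchy loses nothing, and we let the planner use it in any way, or ignore it.

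We give a lower bound and an algorithm that are governed by the same recursion. When the number $n$ of decisions is fixed and $\Delta\le1/(64n^2)$, they match up to logarithmic factors for every shape of hierarchy. In the two-level setting, with subtask calls that may have random outcomes, the sample complexity is

$$\tilde\Theta\left(\frac{K^HK_0^T}{\Delta^2}\,\max_{0\le j<H}\min\Big\{K_0^{Tj},\ \frac{1}{\Delta^2K^{j}}\Big\}\right).\tag{2}$$

The same construction shows that no algorithm satisfies (1) uniformly in $m$, $K$ and $K_0$. We also evaluate the recursion on deep regular hierarchies. There each level can cost a further factor $\Delta^{-2}$. With two actions and $\Delta=n^{-3}$, no choice of depth makes planning polynomial in $n$.

## Related Work

In deterministic search, suitable abstraction hierarchies remove the exponential cost of planning (Korf 1987; Knoblock 1991). For stochastic problems, Bai, Srivastava, and Russell (2016) study the convergence of a hierarchical tree search to a recursively optimal policy. Finite-sample analyses of hierarchical reinforcement learning give upper bounds (Wen et al. 2020; Jonsson et al. 2026) and lower bounds (Robert, Pike-Burke, and Faisal 2023) that scale with the sizes of the state spaces. We know of no earlier state-independent characterization of the benefit of a lossless hierarchy.

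State-independent planning goes back to Kearns, Mansour, and Ng (2002), whose lower bound hides a reward at one leaf of a tree. Laidlaw, Russell, and Dragan (2023) give upper bounds when one short lookahead suffices throughout. A hierarchy instead supplies nested lookaheads of different lengths. UCT itself is known to have extremely long transients (Coquelin and Munos 2007; Orseau and Munos 2024), but those results concern particular algorithms.

Our algorithm uses multilevel Monte-Carlo (Heinrich 2001; Giles 2008), which has been applied to nested expectations and Bellman equations by Syed and Wang (2023), Beck et al. (2025) and Belomestny (2026). Our lower bound uses the change of measure familiar from bandits (Auer et al. 2002). Measuring hardness by information per query, and composing problems with biased coins, are ideas from query complexity (Ben-David and Blais 2020a; 2020b). The new elements are the recursion and the lossless MDPs that attain it for every shape.

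## Background

### Planning with a Generative Model

An MDP has finite state layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{n+1}$. A state in $\mathcal S_t$ has at most $K_t$ actions, where $K_1\ge2$. We write $\bar K=\max_tK_t$. Rewards are nonnegative and sum to at most 1 along every trajectory. A call to the generative model, at any state and action, returns a sampled reward and successor.

For $s\in\mathcal S_t$, let $V^e(s)$ and $Q^e(s,a)$ be the optimal values when only the rewards of steps $t,\dots,e$ count. We set $V^e=0$ on $\mathcal S_{e+1}$.

### Task Hierarchies

We list the decisions of all levels in the order of execution and include the call stack in the state. Let $e(t)\ge t$ be the last step of the task that makes decision $t$. Tasks are nested, so

$$e(1)=n,\qquad t<u\le e(t)\ \Longrightarrow\ e(u)\le e(t).$$

We call $\sigma=(K_t,e(t))_{t\le n}$ the *shape* of the hierarchy. Tasks that finish early can be padded with steps that have a single action.

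A call to a subtask is a decision like any other, and may have a reward and a random outcome. In MAXQ terms, a subtask may begin with a forced primitive step.

## Lossless Hierarchies as Nested Lookaheads

A *window* is an interval $[t,e]$ with $t\le e+1$ and $e=e(u)$ for some $u<t$. It is the remaining part of a task that has already started.

**Definition 1** *An MDP of shape $\sigma$ is $\Delta$-lossless if there is a policy $\pi$ such that, for all $t\le n$, $s\in\mathcal S_t$ and $a\ne\pi(s)$:*

1. *$Q^{e(t)}(s,\pi(s))\ge Q^{e(t)}(s,a)+\Delta$;*
2. *$Q^{e}(s,\pi(s))\ge Q^{e}(s,a)$ for every nonempty window $[t,e]$.*

*The sample complexity $N(\sigma,\Delta)$ is the least $N$ such that some planner, using at most $N$ calls, outputs $\pi(s_1)$ with probability at least $3/4$ in every such MDP.*

Thus $\pi$ is the recursively optimal policy, and it is also globally optimal. Any agent whose expected return is within $\Delta/4$ of optimal must choose $\pi(s_1)$ with probability at least $3/4$. Lower bounds on $N$ therefore apply to the first decision of every such agent.

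**Definition 2** *For $G\ge1$, define $F$ on windows and $D$ on decisions, backwards in time, by $F(e+1,e)=1$ and*

$$D(t)=G\,K_t\,F(t+1,e(t)),\qquad F(t,e)=\min\Big\{K_tF(t+1,e),\ \max\{F(t+1,e),D(t)\}\Big\}.\tag{3}$$

*For $\lambda\ge1$, let $\Phi(\lambda,G)$ be the value of $D(1)$ when every $K_t$ is replaced by $\lambda K_t$.*

To interpret (3), take $G=\Delta^{-2}$. Then $D(t)$ is the cost of identifying the correct action at time $t$. The quantity $F(t,e)/\varepsilon^2$ is the cost of estimating, to accuracy $\varepsilon$, the mean of $V^e$ over a random state at time $t$.

A simulation that reaches decision $t$ has two options. It can *branch* over all actions, which multiplies the cost by $K_t$. Or it can *commit*, by first identifying the correct action, which adds $D(t)$.

By induction, $F(t,e)\ge1$ is nonincreasing in $t$ and nondecreasing in $e$.

## Branch-or-Commit Planning

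The planner computes (3) with branching factors $\lambda K_t$, where $\lambda\ge2$, and with $G=n/\Delta^2$. Time $u$ is *committed for $e$* if $D(u)<\lambda K_uF(u+1,e)$, and *branched for $e$* otherwise. The same decision can be committed in a simulation for one enclosing task and branched in a simulation for another.

Let $j_0$ be the least integer with $2^{-j_0}<\Delta$. Put

$$\Lambda=\log_2\Phi(\lambda,G),\qquad J=6\Lambda,\qquad\delta=4^{-J-2}/(n\bar K),$$

and let $R$ be the least odd integer above $8\ln(1/\delta)$. Every call below uses fresh randomness.

**Algorithm 1** The planner returns DECIDE$(s_1)$.

DECIDE$(s)$, for $s\in\mathcal S_t$

1. Return $\arg\max_a$ EVAL$(s,a,e(t),j_0)$.

STEP$(s,a,e)$

1. Simulate $a$ at $s$.
2. While the current time is at most $e$ and is committed for $e$, simulate the action DECIDE(current state).
3. Return the accumulated reward $r$ and the current state $s'$.

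VALUE$(s,e,i)$

1. If $i=0$ or $s\in\mathcal S_{e+1}$, return 0.
2. Return $\max_a$ EVAL$(s,a,e,i)$.

EVAL$(s,a,e,j)$

1. To sample $Y_i$, draw $(r,s')$ from STEP$(s,a,e)$. Set $Y_0=r$, and for $i\ge1$ set $Y_i=$ VALUE$(s',e,i)$ $-$ VALUE$(s',e,i-1)$.
2. Let $Z$ be the sum over $i=0,\dots,j+3$ of the mean of $9(j+4)4^{j+3-i}$ independent samples of $Y_i$.
3. Return the median of $R$ independent copies of $Z$, clipped to $[0,1]$.

## Theoretical Results

Our main result is that no planner can substantially beat the recursion.

**Theorem 1** *For every shape and every $0<\Delta\le1/(64n^2)$,*

$$N(\sigma,\Delta)\ \ge\ \frac1{9n}\,\Phi\big(1,(64n^2\Delta)^{-2}\big).$$

*This holds even if the transition probabilities are known.*

All proofs are in the supplementary material below. The idea is to hide a prize behind a sequence of secret actions, which we call a lock. Losslessness forces us to advertise each secret action by a gain of $\Delta$ before its own subtask ends. We hide that gain as a small increase in the frequency with which an inner lock holds a prize. The recursion allocates decisions to locks so that no two locks share a decision. Opening one inner lock then yields only one weakly biased coin flip about the outer secret.

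**Theorem 2** *There is an absolute constant $C$ with the following property. If $0<\Delta\le1$, $\lambda\ge2$ and $\lambda\ge C\ln^3\Phi(\lambda,n/\Delta^2)$, then Algorithm 1 shows that*

$$N(\sigma,\Delta)\le\Phi(\lambda,n/\Delta^2).$$

Since $\Phi(\lambda,G)\le G(\lambda\bar K)^n$, the condition holds for some $\lambda=O\big((n\ln(2\bar K/\Delta))^4\big)$. Induction in (3) also gives $\Phi(\lambda,\alpha G)\le(\lambda\alpha)^n\Phi(1,G)$ for $\alpha\ge1$. Combining the theorems gives the following.

**Corollary 1** *For fixed $n$, every shape and every $0<\Delta\le1/(64n^2)$, we have $N(\sigma,\Delta)=\tilde\Theta\big(\Phi(1,\Delta^{-2})\big)$. The notation hides constants and powers of $\log(\bar K/\Delta)$ that depend only on $n$.*

## Examples

We now evaluate the recursion on two families of shapes.

### Two Levels: The H-UCT Setting

The root makes $H$ decisions with $K$ actions each. Each is followed by a subtask of $T$ decisions with $K_0$ actions each, so $n=H(T+1)$.

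**Theorem 3** *For this shape, with $B=K_0^T$,*

$$\Phi(1,G)=G\,K^HB\max_{0\le j<H}\min\{B^j,GK^{-j}\}.$$

With Corollary 1 this proves (2). If $\Delta^{-2}=(KB)^j$ for an integer $j<H$, then (2) becomes

$$\tilde\Theta\big(K^HB\,\Delta^{-2-2\theta}\big),\qquad\theta=\frac{\ln B}{\ln(KB)}.$$

For comparison, the same accounting charges $(KB)^H\Delta^{-2}$ for branching everywhere, and $K^HB\Delta^{-4}$ for committing in every subtask. When $H=3$, $T=1$ and $K=K_0=1/\Delta$, both expressions equal $K^8$. The true complexity is $\tilde\Theta(K^7)$.

**Corollary 2** *Let $\Delta=1/(64n^2)$. Suppose an estimator of $V^n(s_1)$ takes values in $[0,1]$ and has absolute bias at most $\Delta/4$ on every $\Delta$-lossless MDP of this shape. Then it needs $\Omega(K^HK_0^T/n^5)$ calls in the worst case.*

Consequently, no such estimator that uses at most $n$ calls per simulation satisfies (1) for all $m,K,K_0$ with a constant depending only on $H,T,c,\Delta$. To see this, fix $H,T\ge2$ and $c$, and let $K=K_0\to\infty$ with $m=\lceil K^{H+T-1/2}\rceil$. Expression (1) tends to zero, even if the forced first step is counted by replacing $T$ with $T+1$. The worst-case bias stays above $\Delta/4$. This argument does not address the limit $m\to\infty$ in one fixed MDP.

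### Deep Regular Hierarchies

In the *regular* shape $(d,H,K)$, with $H,K\ge2$, every task makes $H$ decisions with $K$ actions each. Each decision of a task at level $\ell>1$ is followed by a task at level $\ell-1$. The root has level $d$, so $n=H+\dots+H^d$.

**Theorem 4**

*(a) If $h$ is an integer with $1\le h\le H/2$, and $1\le G\le K^{h^2}$, then*

$$(GK^{H-2h})^d\le\Phi(1,G)\le(GK^H)^d.$$

*(b) Let $K=2$, $\Delta=n^{-3}$ and $n\to\infty$. Every regular shape has $N\ge n^{\Omega(\log n/\log\log n)}$. The shapes with $H=2$ have $N\le n^{O(\log n/\log\log n)}$.*

In the range of part (a), every level contributes its own factor $G$. Flat planning pays that factor only once.

The superpolynomial cost in part (b) is caused by randomness. Suppose transitions and rewards are deterministic and $H=K=2$. Exhaustive search then solves a task with six calls and six recursive subtask solutions, for a total of $O(6^d)=O(n^{2.6})$ calls.

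## Discussion

For a fixed number of decisions, branching and committing extract all the benefit of a lossless hierarchy, up to logarithmic factors. The benefit can be exponential, but the costs of the levels do not simply add.

The lower bound uses large state spaces and many successors per action. It does not rule out further gains from state abstraction, from few successors, or from subtask calls with deterministic outcomes. It carries over to POMDPs with unrestricted observation spaces, which include MDPs. The upper bound is proved only for MDPs. The exact logarithmic factors and the range $\Delta>1/(64n^2)$ remain open.

## Supplementary Material

### Proof of Theorem 1

Put $\beta=16n^2\Delta\le1/4$ and $G=1/(16\beta^2)=(64n^2\Delta)^{-2}$. Compute $F$ and $D$ from (3) with this $G$.

#### Tests

A *test* is a pair of distributions $(P_0,P_1)$ on the ways of marking a finite set of indices. A marking is drawn once. A query to an unmarked index returns 0, and a query to a marked index returns a fresh fair bit.

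The *transcript* of an algorithm consists of its random seed, its queries and their answers. A test has *hardness* $X$ if, for every algorithm with a bounded number $\nu$ of queries, the two transcript laws satisfy

$$\mathrm{KL}(P_0\|P_1)\le \mathbb E_0[\nu]/X.$$

It suffices to check deterministic algorithms, by conditioning on the seed.

**Lemma 1** *Take $k$ tests of hardness $X$ on disjoint index sets, with independently drawn markings.*

*(Product) The test "all follow $P_0$" against "all follow $P_1$" has hardness $X$.*

*(Search) The test "all follow $P_0$" against "one uniformly chosen component follows $P_1$ and the others follow $P_0$" has hardness $kX$.*

*(Bias) For a single component, the test $\frac12P_0+\frac12P_1$ against $(\frac12-\beta)P_0+(\frac12+\beta)P_1$ has hardness $GX$.*

*Proof.* Let $P^{0}$ be the transcript law when all components follow $P_0$. Let $P^{i}$ be the law when only component $i$ follows $P_1$, and let $\nu_i$ count the queries to that component. An algorithm for component $i$ can simulate the other components from its seed. By data processing,

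$$\mathrm{KL}(P^{0}\|P^{i})\le\mathbb E_0[\nu_i]/X.\tag{4}$$

Averaging (4) over $i$ and using convexity proves Search.

For a deterministic algorithm, the probability of a transcript is a product of one factor per component. That factor is the probability that the component gives the recorded answers to the recorded queries. The divergence in Product therefore equals $\sum_i\mathrm{KL}(P^0\|P^i)$, and (4) applies.

For Bias, let $p,q$ be the two original transcript laws. Put $\mu=(p+q)/2$ and $z=(q-p)/(q+p)$. The new laws are $\mu$ and $\mu(1+2\beta z)$, and $\mathbb E_\mu z=0$. Since $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$, their divergence is at most

$$4\beta^2\,\mathbb E_\mu z^2\le4\beta^2\sum(\sqrt p-\sqrt q)^2\le4\beta^2\,\mathrm{KL}(p\|q)\le\frac{4\beta^2\,\mathbb E_p[\nu]}X\le\frac{8\beta^2\,\mathbb E_\mu[\nu]}X.$$

Finally, $8\beta^2\le1/G$. ∎

#### Locks

We define a tree of *locks*. Each lock has a set of times, called its *keys*. Lock 0 has the single key 1.

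A key $w$ of lock $v$ is *closing* if $v$ has no key in $(w,e(w)]$. Each closing key $w$ creates a child of $v$, named lock $w$, whose keys are

$$\{t\in(w,e(w)]:\ D(t)>F(t+1,e(w))\}.$$

Two properties follow from the nesting of tasks.

**(K1)** *Each time is a key of at most one lock.* The keys of lock $w$ and of its descendants lie in $(w,e(w)]$, and this interval contains no key of the parent. If $w<w'$ are closing keys of the same lock, then $w'>e(w)$, so their intervals are disjoint.

**(K2)** *For each key $t$ of $v$, there is a closing key $w\ge t$ of $v$ with $e(w)\le e(t)$.* If $t$ is not closing, the next key $t'$ satisfies $t'\le e(t)$, and hence $e(t')\le e(t)$. Repeat until a closing key is reached.

There are at most $n$ locks other than lock 0.

#### The random MDP

Fix a large integer $M$. A state in $\mathcal S_t$ is a sequence $(a_1,x_1,\dots,a_{t-1},x_{t-1})$ with $a_u\in\{1,\dots,K_u\}$ and $x_u\in\{1,\dots,M\}$. Action $a$ leads from $s$ to $(s,a,x)$ with $x$ uniform.

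Each state has a hidden *type*, drawn once when the MDP is built. The type consists of a set of *live* locks and, at nonterminal states, a uniformly random *secret action* $\kappa(s)$. The live set at $s_1$ is either $\{0\}$ or empty. For $s\in\mathcal S_t$, the successor $(s,a,x)$ inherits the live set of $s$, with two changes:

1. If $t$ is a key of $v$ and $a\ne\kappa(s)$, then $v$ is removed.
2. If $t$ is a closing key of $v$, then lock $t$ is added with probability $\frac12+\beta$ if $v$ is still live, and with probability $\frac12$ otherwise.

All these draws use independent randomness.

A transition at time $t$ pays a *bonus* $2\Delta$ if the action is 1. It also pays a *prize* for each lock $w\neq0$ that has $e(w)=t$ and is live at the successor. Each prize is a fresh fair bit times $1/(2n)$. The total reward is at most $2n\Delta+1/2\le1$.

**Lemma 2** *Let $\pi(s)=\kappa(s)$ if the time of $s$ is a key of a lock that is live at $s$, and let $\pi(s)=1$ otherwise. For large $M$ and any fixed type of $s_1$, the MDP is $\Delta$-lossless with policy $\pi$ with probability at least $0.99$.*

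*Proof.* First consider the *ideal* MDP, whose states at each time are the types and in which the successor type is drawn afresh by the rules above. We show that $\pi$ has gap at least $2\Delta$ there, at every time $t$ and for every horizon $e\ge e(t)$.

If $t$ is not a key of a live lock, all actions give the same law of prizes and successor types. The bonus then gives action 1 a gap of $2\Delta$.

Now let $t$ be a key of the live lock $v$, and ignore the bonuses for the moment. Let $p_w(a)$ be the probability that lock $w$ is live after step $n$ if we play $a$ now and secret actions afterwards. For $w<t$, this is the indicator that $w$ is live just after $a$. For $w\ge t$,

$$p_w(a)=\tfrac12+\beta\,p_{\mathrm{parent}(w)}(a).$$

By induction on $w$, no continuation after $a$ makes $w$ live with a larger probability at any later time. The optimal expected prize after $a$ is therefore

$$\frac1{4n}\sum_{w\ne0:\ t\le e(w)\le e}p_w(a).\tag{5}$$

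Let $a\ne\kappa(s)$. Another induction gives $p_w(\kappa(s))\ge p_w(a)$ for all $w$. Moreover, $p_v(\kappa(s))=1$ and $p_v(a)=0$. So the difference equals $\beta$ for the child $w$ supplied by (K2), and this child appears in (5). The secret action thus gains at least $\beta/(4n)=4n\Delta$ in prizes. Restoring the bonuses raises each optimal value by between 0 and $2n\Delta$, which leaves a gap of at least $2\Delta$.

In the actual MDP, given the type of $s$, the $M$ successors of $(s,a)$ have independent types with the ideal law. The number of types does not depend on $M$, and the number of pairs $(s,a)$ is polynomial in $M$. By Hoeffding's inequality and a union bound, for large $M$ all these empirical laws are within total variation distance $\Delta/(2n)$ of the ideal ones with probability at least $0.99$.

On this event, backward induction shows that all actual and ideal values differ by at most $\Delta/2$. Every gap is then at least $\Delta$. ∎

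#### The hardness of a lock

The indices of our tests are the pairs $(w,s')$ with $w\ne0$ a lock and $s'\in\mathcal S_{e(w)+1}$. Such a pair is marked if $w$ is live at $s'$. One call to the generative model can be simulated with at most $n$ queries.

Take a lock $v\ne0$, a time $t$ with $v<t\le e(v)+1$, and a state $s\in\mathcal S_t$. The test $\mathcal T(v,s)$ consists of the indices $(w,s')$ such that:

- $s'$ equals or extends $s$; and
- $w$ is $v$, a child of $v$ created at a time at least $t$, or a descendant of such a child.

Its distributions $P_0$ and $P_1$ are those generated when $v$ is, respectively, not live and live at $s$. The status of other locks at $s$ does not affect these marks.

**Lemma 3** *$\mathcal T(v,s)$ has hardness $F(t,e(v))$.*

*Proof.* We use backward induction on $t$, for all locks at once. Write $e=e(v)$.

If $t=e+1$, there is one index, unmarked under $P_0$ and marked under $P_1$. The divergence is $\ln2\le1$ per query.

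If $t\le e$ is not a key of $v$, then $\mathcal T(v,s)$ is the product of the tests $\mathcal T(v,s')$ over all successors $s'$ of $s$. It has hardness $F(t+1,e)$. This equals $F(t,e)$, because $D(t)\le F(t+1,e)$.

Suppose $t$ is a key of $v$. For each action $a$, let $\mathcal U_a$ be the product, over all $x$, of the following components:

- the test $\mathcal T(v,(s,a,x))$;
- if $t$ is closing, also the Bias version of $\mathcal T(t,(s,a,x))$.

Given whether $v$ is live after $a$, these components are independent. For different $x$ they use draws at different states. For the same $x$ they use different draws by (K1). By Lemma 1, $\mathcal U_a$ has hardness

$$\min\{F(t+1,e),\ GF(t+1,e(t))\}.$$

If $v$ is not live at $s$, every $\mathcal U_a$ follows its $P_0$. If $v$ is live, only $\mathcal U_{\kappa(s)}$ follows its $P_1$. Search therefore gives hardness $\min\{K_tF(t+1,e),D(t)\}$. This equals $F(t,e)$, because $D(t)>F(t+1,e)$. ∎

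#### Completing the proof

Let $P^0$ be the transcript law when the live set at $s_1$ is empty. Let $P^a$ be the law when lock 0 is live and $\kappa(s_1)=a$.

The marks below root action $a$ form the product over $x$ of the Bias versions of $\mathcal T(1,(a,x))$. This test has hardness $GF(2,n)$, and it is the only component in which $P^a$ differs from $P^0$. For a planner stopped after $N$ calls, (4) gives

$$\frac1{K_1}\sum_a\mathrm{KL}(P^0\|P^a)\le\frac{nN}{K_1GF(2,n)}=\frac{nN}{D(1)}.\tag{6}$$

By Lemma 2, a correct planner outputs $a$ under $P^a$ with probability at least $0.99\cdot\frac34>0.74$. Under $P^0$, the probability of outputting $a$, averaged over $a$, is at most $1/2$. Pinsker's and Jensen's inequalities give $0.24\le\sqrt{nN/(2D(1))}$. Hence $N\ge D(1)/(9n)$. ∎

### Proof of Theorem 2

Here $F$ and $D$ are those used by Algorithm 1, and $\Phi=D(1)$. By monotonicity, every $F(t,e)$ is at most $F(2,n)\le\Phi$. Also $\Phi\ge4n/\Delta^2$. Since $F(t,n)\ge\lambda K_t$ for $2\le t\le n$, we have $\Phi\ge\bar K$. It follows that $\Lambda\ge2$, $j_0\le\Lambda$ and $R=O(\Lambda)$.

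Each branched time at least doubles $F$, so a window contains at most $\Lambda$ branched times. The accuracy index grows by at most 3 per nested call of VALUE, and DECIDE resets it to $j_0$. Every index that occurs is therefore at most $j_0+3(\Lambda+1)\le J$.

We prove two claims, by backward induction on $t$, for every call EVAL$(s,a,e,j)$ with $s\in\mathcal S_t$ that can occur.

**(A)** Its error relative to $Q^e(s,a)$ exceeds $2^{-j-1}$ with probability at most $\delta$.

**(B)** It makes at most $\frac\lambda4\,4^jF(t+1,e)$ calls to the model.

*Accuracy.* Apply (A) at later times. Since $2^{-j_0-1}<\Delta/2$, condition 1 of Definition 1 shows that DECIDE differs from $\pi$ with probability at most $\bar K\delta$.

For $i\ge1$, VALUE$(s',e,i)$ has mean squared error at most $4^{-i-1}+\bar K\delta\le4^{-i}$. The bound $4^{-i}$ also holds for $i=0$. Hence $\mathbb E Y_i^2\le9\cdot4^{-i}$ for all $i$, and $\operatorname{Var}Z\le4^{-j-3}$.

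If STEP followed $\pi$ at all committed times, condition 2 would give $\mathbb E[r+V^e(s')]=Q^e(s,a)$. The actual run can be coupled to that run so that they differ with probability at most $n\bar K\delta$. The expectations of the $Y_i$ telescope, so

$$|\mathbb EZ-Q^e(s,a)|\le2^{-j-3}+n\bar K\delta\le2^{-j-2}.$$

By Chebyshev's inequality, $Z$ is within $2^{-j-1}$ of $Q^e(s,a)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $\exp(-R/8)\le\delta$. This proves (A).

*Cost.* Write $F=F(t+1,e)$ and apply (B) at later times. Since $4^{j_0}\le4/\Delta^2$, DECIDE at time $u$ costs at most $D(u)/n$. Note that $D(u)/n\ge1$.

At a committed time, $D(u)\le F(u,e)\le F$. So STEP costs at most $1+\sum_u2D(u)/n\le3F$, where the sum runs over the committed times that it passes. At a branched time $u$, VALUE with index $i$ costs at most $4^iF(u,e)/4\le4^iF/4$.

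One sample of $Y_i$ therefore costs at most $4^{i+1}F$, and EVAL costs at most $2304R(j+4)^24^jF$. This proves (B) whenever $\lambda\ge9216R(J+4)^2$. The right side is $O(\Lambda^3)$, which determines $C$.

At $t=1$, the two claims show that DECIDE$(s_1)$ uses at most $\Phi$ calls and fails with probability at most $\bar K\delta<1/4$. ∎

### Proof of Theorem 3

Since $G\ge1$, we have $F(t,e)=K_tF(t+1,e)$ whenever $e=e(t)$. The $i$-th last decision of a subtask therefore has $D=GK_0^i$.

Pass backwards through the last $i$ decisions of a subtask, starting from the value $y$ of $F(\cdot,n)$. By induction on $i$, the result is $K_0^iy$ if $y\le G$, and $\max\{y,GK_0^i\}$ otherwise. A whole subtask thus maps $y$ to $\max\{y,B\min\{y,G\}\}$. A root decision multiplies by $K$. Hence $\Phi(1,G)=Gy_H$, where

$$y_0=1,\qquad y_{j+1}=K\max\{y_j,\ B\min\{y_j,G\}\}.$$

Unrolling gives $y_H=\max_{0\le j<H}K^{H-j}B\min\{y_j,G\}$. The sequence is increasing and grows by the factor $KB$ until it exceeds $G$. So $\min\{y_j,G\}=\min\{(KB)^j,G\}$, and substituting proves the formula. ∎

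### Proof of Corollary 2

Use the MDPs from the proof of Theorem 1. Here $G=1$, so $D(1)=K^HK_0^T$ by Theorem 3.

Let $v_0$ be the ideal root value when no lock is live at $s_1$. Making lock 0 live and playing the secret action raises $p_1$ in (5) by $\beta$ and lowers no other term. The ideal value becomes at least $v_0+4n\Delta-2n\Delta\ge v_0+2\Delta$.

On the event in the proof of Lemma 2, the MDP is lossless and its value is within $\Delta/2$ of the ideal value. The mean of the estimator is then at most $v_0+3\Delta/4$ under $P^0$, and at least $v_0+5\Delta/4$ under each $P^a$.

Average $\lceil40/\Delta^2\rceil$ independent runs and compare the result with $v_0+\Delta$. By Chebyshev's inequality, this distinguishes $P^0$ from each $P^a$ with both error probabilities at most $0.11$. By Pinsker's inequality, each divergence in (6) is then at least $2(0.78)^2>1$. If one run uses at most $N'$ calls, we obtain $nN'\lceil40/\Delta^2\rceil\ge K^HK_0^T$. ∎

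### Proof of Theorem 4

Put $f(t)=D(t)/G=KF(t+1,e(t))$. Since $G\ge1$, we have $F(t,e)\ge f(t)$ on every nonempty window. Among the decisions made by one task, $f$ grows by a factor of at least $K$ from each decision to the preceding one.

Let $F_\ell$ be the value of $f$ at the first decision of a level-$\ell$ task, and put $F_0=1$. Then $F_1=K^H$, $F_{\ell+1}\ge K^HF_\ell$ and $\Phi(1,G)=GF_d$.

Backward induction in (3) gives two facts, for any $Y\ge1$ and $t\le t'\le e+1$.

**(U)** If all but $k$ decisions in $[t,e]$ have $D\le Y$, then $F(t,e)\le K^kY$.

**(L)** If $k$ decisions in $[t,t')$ have $D\ge Y$, then $F(t,e)\ge\min\{Y,K^kF(t',e)\}$.

Decisions at levels at most $\ell$ have $D\le GF_\ell$. So (U) gives

$$F_{\ell+b}\le K^{H+\dots+H^b}\,GF_\ell.\tag{7}$$

*Part (a).* The upper bound follows from (7) with $b=1$ and from $F_1=K^H$.

For the lower bound, let $E_\ell$ be the value of $f$ at the $h$-th last decision made by a level-$\ell$ task. Then $E_1=K^h$ and $F_\ell\ge K^{H-h}E_\ell$. The first $h$ decisions of that task have $D\ge Y:=GK^{H-2h}E_\ell$.

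In a task of level $\ell+1$, the $h$-th last decision is followed by $h$ subtasks. At the start of the last one, $F\ge F_\ell$. The other subtasks contain $h(h-1)$ decisions with $D\ge Y$. By (L) and $G\le K^{h^2}$,

$$E_{\ell+1}\ge\min\{Y,\ K^{h(h-1)+H-h}E_\ell\}=Y.$$

Thus $\Phi(1,G)\ge GK^{H-h}E_d\ge GK^H(GK^{H-2h})^{d-1}$.

*Part (b), lower bound.* Logarithms are now to base 2. Theorem 1 uses $G=(n/64)^2$. Put $g=\log G=\Theta(\log n)$, and note that $d\log H\ge\log(n/2)$.

If $H\ge g$, then $\log\Phi(1,G)\ge Hd\ge(g/\log g)\log(n/2)$ for large $n$.

If $H<g$, put $b=\lceil\log g/\log H\rceil\le2\log g/\log H$. For $\ell\ge1$, a task of level $\ell+b$ contains $H^b\ge g$ tasks of level $\ell$. Each begins with a decision that has $D=GF_\ell$. Applying (L) with $t'$ at the start of the last of these tasks gives

$$F_{\ell+b}\ge2\min\{GF_\ell,\ 2^{H^b-1}F_\ell\}\ge GF_\ell.$$

Hence $\Phi(1,G)\ge G^{1+\lfloor(d-1)/b\rfloor}\ge G^{d/b}$, and $\log\Phi(1,G)\ge g\log(n/2)/(2\log g)$. In both cases Theorem 1 gives the claim.

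*Part (b), upper bound.* Take $H=2$, $G=n^7$, $\lambda=(\log n)^7$ and $b=\lfloor\log(\log n/\log\log n)\rfloor$. Apply (7) with $K$ replaced by $2\lambda$. Every $b$ levels multiply $F_\ell$ by at most $(2\lambda)^{2^{b+1}}G=n^{O(1)}$. Since $d\le\log n$,

$$\log\Phi(\lambda,G)=O(\log^2n/\log\log n).$$

In particular $\ln^3\Phi(\lambda,G)=o(\lambda)$, so Theorem 2 applies for large $n$. ∎
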